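# Sharp Total Variation Rates for the Ranks of Induced Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation tests in regression discontinuity designs compare the outcomes of the $q$ nearest neighbors on each side of a cutoff. Under quadratic mean differentiability, these induced order statistics are known to be asymptotically i.i.d. in total variation when $q=o(n^{2/3})$. If only the conditional distribution function is smooth in the running variable, that approximation can fail for every $q$. This paper shows that the *ranks* still converge in total variation, and determines how fast $q$ may grow.

We consider a scalar outcome with atomless conditional laws and a scalar running variable whose density is bounded below near the cutoff. In the worst case over Lipschitz conditional distribution functions, the ranks are asymptotically uniform if and only if $q=o(n^{4/9})$. With a bounded second derivative across the cutoff, the condition becomes $q=o(n^{4/7}/(\log n)^{1/7})$. These thresholds are for neighbors listed in sample order. Listing them by distance lowers the Lipschitz threshold to $n^{2/5}$.

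The main tool concerns two equally large samples whose distribution functions differ by a function with a given concave modulus of continuity. For every such modulus, we find the largest total variation distance between their ranks and a uniform permutation, up to absolute constants.

KEYWORDS: induced order statistics, rank tests, total variation distance, regression discontinuity, runs test.

JEL classification codes: C12, C14.

## 1 Introduction

The outcomes attached to the covariate values nearest a fixed point are called induced order statistics (IOS); see David and Galambos (1974), Bhattacharya (1974), and Kaufmann and Reiss (1992). They stand in for a sample from the conditional law at that point. In a regression discontinuity design (RDD), Canay and Kamat (2018) test covariate balance by applying a two-sample permutation test to $q$ IOS from each side of the cutoff. Bugni, Canay, and Kim (2026), building on Falk et al. (2010), justify such procedures when $q$ grows with the sample size $n$. Under quadratic mean differentiability (QMD) of the conditional densities, the IOS are within $O(q^{3/2}/n)$ of an i.i.d. sample in total variation. One bound thus covers every test.

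With $q$ fixed, validity needs only continuity of the conditional distribution function. With $q$ growing, the total variation theory needs conditions on densities. Such conditions cannot simply be dropped: the IOS can be singular with respect to the i.i.d. sample even when the conditional distribution function is infinitely smooth in the running variable.

Many procedures, however, use the IOS only through their ranks. This includes the Canay–Kamat test for a scalar continuous covariate. We therefore ask whether the ranks converge in total variation when only the distribution function is smooth, and for which $q$.

The paper gives three results, all for scalar outcomes with atomless laws. The first concerns two samples of size $q$ from laws $F$ and $G$. Suppose that $|F(I)-G(I)|$ is bounded, for every interval $I$, by a given concave nondecreasing function of the pooled mass of $I$. For all $q$ above an absolute constant, Theorem 1 gives the largest possible total variation distance between the rank vector and a uniform permutation, up to absolute constants. In particular, if $F$ and $G$ are within Kolmogorov distance $\delta$, the largest distance is of order
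$$\min\{1,\ q\delta\sqrt{\log q}+q^{5/2}\delta^2\}. \tag{1.1}$$
So no rank test, even one designed for the pair $(F,G)$, detects a Kolmogorov distance of $o(q^{-5/4})$, and the exponent is sharp.

The second result applies this to an RDD whose running variable has a density bounded below near the cutoff. Theorem 2 gives the exact worst-case rate on a scale of smoothness classes, none of which requires a conditional density. All rank tests are uniformly asymptotically valid over Lipschitz conditional distribution functions if and only if $q=o(n^{4/9})$. With a bounded second derivative across the cutoff, the condition is $q=o(n^{4/7}/(\log n)^{1/7})$. In the Lipschitz class, the classical runs test already fails above the threshold.

The third result shows that the listing order matters. Bugni et al. (2026) list the neighbors in sample order, whereas classical concomitants are ordered by the covariate. In the Lipschitz class, listing by distance lowers the threshold from $n^{4/9}$ to $n^{2/5}$.

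All lower bounds are worst-case statements, in which the least favorable law may depend on the sample size.

Section 2 fixes notation and reviews earlier work. Section 3 states the rates, Section 4 applies them to tests, and Section 5 examines the assumptions and the listing order. Section 6 concludes. Proofs are in Appendices A and B.

## 2 Setup and Notation

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with law $Q$ on $\mathbf R^2$. The running variable $X$ has Lebesgue density $g$, and the cutoff is zero. Fix a version $P_x$ of the law of $Y$ given $X=x$, with distribution function $F(y\mid x)$. Every $P_x$ is assumed atomless.

For $1\le q\le n/4$, the vector $S_n\in\mathbf R^{2q}$ has two blocks. The first holds the outcomes of the $q$ observations closest to zero from the left, and the second those closest from the right. Each block is listed in sample order.

Write $\operatorname{rk}(z)$ for the rank vector of $z$. If one side has fewer than $q$ observations, we draw $\operatorname{rk}(S_n)$ uniformly at random. The ranks of $2q$ i.i.d. draws from $P_0$ have the uniform law $\Pi$ on permutations. Our object of interest is
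$$\Delta_n(Q):=\mathrm{TV}\big(\mathcal L(\operatorname{rk}(S_n)),\Pi\big).$$

A level-$\alpha$ rank test is a function $\phi$ from permutations to $[0,1]$ with $E_\Pi[\phi]\le\alpha$. It satisfies
$$E_Q[\phi(\operatorname{rk}(S_n))]\le\alpha+\Delta_n(Q). \tag{2.1}$$
Conversely, let $\mathcal E$ be an event whose probability under $Q$ exceeds $\Pi(\mathcal E)$ by $\Delta_n(Q)$. The level-$\alpha$ test $\alpha+\min\{\alpha,1-\alpha\}(1_{\mathcal E}-\Pi(\mathcal E))$ overrejects by $\min\{\alpha,1-\alpha\}\Delta_n(Q)$. For fixed $\alpha\in(0,1)$, all rank tests are therefore asymptotically valid exactly when $\Delta_n\to0$.

**Example 1.** Let $P_0$ be uniform on $[0,1]$. For $j\ge0$, let $\mu_j$ be an atomless singular law within Kolmogorov distance $\exp(-2^j)$ of $P_0$. One can place a rescaled Cantor law in each cell of a fine grid. Take a smooth $\varphi\ge0$ supported on $[1/2,2]$ with $\sum_{j\ge0}\varphi(2^jx)=1$ on $(0,1]$. Let $X$ be uniform on $[-1,1]$ and set $P_x=\sum_j\varphi(2^j|x|)\mu_j$ for $x\neq0$.

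Every derivative of $F(y\mid x)$ in $x$ is bounded uniformly in $y$. Yet $Y$ lies almost surely in a fixed Lebesgue-null set, so $S_n$ is singular with respect to $P_0^{2q}$ for every $q$. Theorem 2 will show that its ranks converge. ■

### 2.1 Existing results

Suppose that QMD holds on each side of the cutoff with common limit $P_0$, and that $g$ is positive and Lipschitz there. Bugni et al. (2026) prove that $\mathrm{TV}(\mathcal L(S_n),P_0^{2q})=O(q^{3/2}/n)$, which also bounds $\Delta_n$. Their alternative Taylor-type condition is likewise imposed on densities.

For fixed $q$, Canay and Kamat (2018) and Bugni, Canay, and Kim (2025) work with distribution functions and couple the IOS with an ideal sample. Such an argument can be made quantitative. Generate two samples from $F$ and $G$ by quantile transforms of independent uniforms, and let $\delta=\sup_y|F(y)-G(y)|$. Their ranks agree with those of the uniforms unless two uniforms from different samples are within $\delta$. This gives the bound $2q^2\delta$, and hence the condition $q=o(n^{1/3})$ in the Lipschitz case.

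The classical local theory of rank tests starts from Hoeffding's (1951) formula for rank probabilities and studies contiguous alternatives; see Hájek et al. (1999). We also start from that formula, but allow $F$ and $G$ to be mutually singular.

The work closest to Theorem 1 is Diakonikolas, Kane, and Nikishkin (2015). They test $F=G$ against an $\varepsilon$ discrepancy on some partition into $k$ intervals, and find the sample complexity $\max\{k^{4/5}\varepsilon^{-6/5},k^{1/2}\varepsilon^{-2}\}$. They analyze a Poissonized runs statistic and construct particular pairs that order-based tests cannot distinguish. The exponent $5/4$ is thus visible in their work, and our lower bounds use the same idea of correlating nearby labels. Their indistinguishability result is for specially built pairs. Size control requires one for *every* pair in a class, and we are not aware of such a bound beyond the coupling bound above.

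## 3 Rates of Convergence of the Ranks

We first solve a two-sample problem and then apply it to the IOS. For atomless laws $F,G$ on $\mathbf R$ and $Z\sim F^q\otimes G^q$, let
$$D_q(F,G):=\mathrm{TV}\big(\mathcal L(\operatorname{rk}(Z)),\Pi\big).$$

A *modulus* is a concave nondecreasing function $\omega:(0,\infty)\to(0,\infty)$, extended by $\omega(0)=0$. Constant functions are allowed. Let $\mathcal F(\omega)$ be the set of atomless pairs such that
$$|F(I)-G(I)|\le\omega\Big(\frac{F(I)+G(I)}2\Big)\quad\text{for every interval } I.$$
Put $\eta(w):=\omega(w)/w$ and
$$A_q:=\sum_{t=1}^q\eta\Big(\frac{\sqrt t}{q}\Big)^2,\qquad B_q:=q\sum_{t=1}^q\eta\Big(\frac{\sqrt t}{q}\Big)^4,\qquad \rho_q(\omega):=\sqrt{A_q+B_q}.$$

**Theorem 1.** *There are absolute constants $c,C,q_0>0$ such that, for every modulus $\omega$ and every $q\ge q_0$,*
$$c\min\{1,\rho_q(\omega)\}\le\sup_{(F,G)\in\mathcal F(\omega)}D_q(F,G)\le C\min\{1,\rho_q(\omega)\}.$$
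*The upper bound holds for every $q\ge1$.*

To interpret the formula, sort the pooled sample and label each point by the sample it came from. If two points are $t$ ranks apart, the pooled mass between them is known up to about $\sqrt t/q$. At that resolution, the relative difference between $F$ and $G$ is at most $\eta(\sqrt t/q)$.

The term $A_q$ measures the information in single labels, located relative to the ends of the sample. The term $B_q$ measures the information in pairs of labels, of which there are about $q$ at each lag. The proof shows that larger groups of labels do not change the order of the distance.

Taking $\omega\equiv\delta$ and $\omega\equiv2\delta$ gives (1.1). By the Cauchy–Schwarz inequality, $A_q\le\sqrt{B_q}$. Hence the worst-case distance vanishes as $q\to\infty$ exactly when $B_q\to0$.

### 3.1 Smooth conditional distribution functions

Fix $g_0\in(0,1/2]$, $L>0$, and $\gamma\in(0,1]$.

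**Assumption 1.** *$g(x)\ge g_0$ for $|x|\le1$.*

**Assumption 2.** *$|P_x(I)^\gamma-P_0(I)^\gamma|\le L|x|$ for all $|x|\le1$ and all intervals $I$.*

**Assumption 3.** *For every $y$, the map $x\mapsto F(y\mid x)$ is twice differentiable on $[-1,1]$, with $|\partial_x^2F(y\mid x)|\le L$.*

Let $\mathbf Q_\gamma$ be the class defined by Assumptions 1 and 2, and $\mathbf Q^{(2)}$ the class defined by Assumptions 1 and 3. Both impose the null hypothesis of continuity at the cutoff. Up to a factor of two in $L$, the case $\gamma=1$ says that $F(y\mid x)$ is Lipschitz at $x=0$ uniformly in $y$. Smaller values of $\gamma$ are more restrictive. Define
$$r_\gamma(n,q):=\frac{q^{1+\gamma}}{n}\Big(\sum_{t=1}^qt^{-\gamma}\Big)^{1/2}+\frac{q^{5/2+2\gamma}}{n^2}\Big(\sum_{t=1}^qt^{-2\gamma}\Big)^{1/2}.$$

**Theorem 2.** *There are constants $c,C,q_0>0$, depending only on $(\gamma,L,g_0)$, such that the following hold.*

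*(a) For $1\le q\le n/4$, $\ \sup_{Q\in\mathbf Q_\gamma}\Delta_n(Q)\le C\,r_\gamma(n,q)$.*

*(b) For $q_0\le q\le n/4$, $\ \sup_{Q\in\mathbf Q_\gamma}\Delta_n(Q)\ge c\min\{1,r_\gamma(n,q)\}$.*

*(c) For $1\le q\le n/4$, $\ \sup_{Q\in\mathbf Q^{(2)}}\Delta_n(Q)\le C\,r_{1/2}(n,q)$. This supremum tends to zero as $n\to\infty$ if and only if $r_{1/2}(n,q)\to0$.*

Evaluating the sums gives the following necessary and sufficient growth conditions.

| Class | Order of the bound | Worst-case $\Delta_n\to0$ if and only if |
|---|---|---|
| $\mathbf Q_1$ | $q^2\sqrt{\log q}/n+q^{9/2}/n^2$ | $q=o(n^{4/9})$ |
| $\mathbf Q_\gamma$, $\frac12<\gamma<1$ | $q^{(3+\gamma)/2}/n+q^{(5+4\gamma)/2}/n^2$ | $q=o(n^{4/(5+4\gamma)})$ |
| $\mathbf Q_{1/2}$ and $\mathbf Q^{(2)}$ | $q^{7/4}/n+q^{7/2}\sqrt{\log q}/n^2$ | $q=o(n^{4/7}/(\log n)^{1/7})$ |
| $\mathbf Q_\gamma$, $0<\gamma<\frac12$ | $q^{(3+\gamma)/2}/n+q^{3+\gamma}/n^2$ | $q=o(n^{2/(3+\gamma)})$ |

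For $\gamma>1/2$, the sum $B_q$ is dominated by neighboring ranks. For $\gamma<1/2$, it is dominated by lags of order $q$. At $\gamma=1/2$ all dyadic lags contribute equally, which produces the logarithm. As $\gamma\downarrow0$, the exponent approaches the QMD value $2/3$.

## 4 Applications

By (2.1), every level-$\alpha$ rank test of covariate balance has size at most $\alpha+Cr_\gamma(n,q)$ over $\mathbf Q_\gamma$. This covers the Cramér–von Mises test of Canay and Kamat (2018) and linear rank tests with arbitrary scores. It also covers scan statistics and any search over rank statistics that is calibrated by permutation. No limit distribution has to be derived. Similarly, if the law of $(X,Y-\theta1\{X>0\})$ lies in $\mathbf Q_\gamma$, inverting any rank test gives a confidence set for the shift $\theta$ with the same error bound.

The necessity statements concern the class of all rank tests. They do not say that a given statistic, such as the Cramér–von Mises statistic, fails at these thresholds. In the Lipschitz class, however, a standard test does fail. The test of Wald and Wolfowitz (1940) rejects when the sorted labels form too few runs.

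**Proposition 1.** *Suppose that $q\le n/4$ and $q/n^{4/9}\to\infty$. There are laws $Q_n\in\mathbf Q_1$ under which the runs test, applied to $S_n$ at any fixed level $\alpha\in(0,1)$, rejects with probability tending to one.*

## 5 Understanding the Assumptions

Assumption 2 with $\gamma=1$ holds, for a suitable $L$, in every model $Y=\mu(X)+\varepsilon$ with Lipschitz $\mu$ and an independent error with bounded density. The error need not have finite Fisher information.

With $\gamma=1/2$, Assumption 2 is a Hellinger-type condition imposed on one interval at a time. QMD implies it, but QMD also controls sums over all partitions of the outcome space. That extra control accounts for the difference between $n^{4/7}$ and $n^{2/3}$.

Assumption 3 implies Assumption 2 with $\gamma=1/2$ because a smooth nonnegative function has a small derivative wherever it is small (Glaeser, 1963). This step uses smoothness *across* the cutoff, which is natural for a baseline covariate. If a kink is allowed there, the result for $\mathbf Q_1$ remains available.

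The listing order is also a substantive choice. In sample order, the ranks record only the side from which each outcome came. Let $S_n^\circ$ list each block by increasing distance from the cutoff, and let $\Delta_n^\circ(Q):=\mathrm{TV}(\mathcal L(\operatorname{rk}(S_n^\circ)),\Pi)$. This is the relevant distance for rank tests that weight neighbors by their order of proximity.

**Theorem 3.** *For $1\le q\le n/4$, $\ \sup_{Q\in\mathbf Q_1}\Delta_n^\circ(Q)\le Cq^{5/2}/n$, where $C$ depends only on $(L,g_0)$. If $q/n^{2/5}\to\infty$, this supremum tends to one.*

For $n^{2/5}\ll q\ll n^{4/9}$, the ranks in sample order thus converge uniformly over $\mathbf Q_1$, while those in distance order can be asymptotically singular.

The intuition is as follows. If two labels alternate along the outcome axis at a scale $\delta\ll1/q$, adjacent labels have a correlation of order only $(q\delta)^2$. Distance ranks supply many labels, and these can rotate in a cycle. The direction of rotation affects adjacent labels at order $q\delta$.

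## 6 Concluding Remarks

Passing to ranks restores a total variation approximation for induced order statistics under conditions on distribution functions alone. The admissible number of neighbors is smaller than under QMD, and Theorems 2 and 3 determine it for the classes considered. We have not treated vector outcomes or visible ties, nor the distance-ordered threshold for $\gamma<1$.

## Appendix A Proof of the main results

The constants $c,C>0$ may change from line to line. They are absolute in Section A.1 and Appendix B, and may depend on $(\gamma,L,g_0)$ elsewhere. We use three standard results.

* **Bonami's (1970) inequality.** A multilinear polynomial $T$ of degree at most two in independent fair signs satisfies $\|T\|_4\le3\|T\|_2$.
* **The Mecke formula** (Last and Penrose, 2017). The expectation of a sum over points, or pairs of distinct points, of a Poisson process is obtained by inserting those points into an independent copy and integrating against the intensity.
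* **The Poincaré inequality** (Last and Penrose, 2017). If adding a point changes a functional of a Poisson process by at most $a$, its variance is at most $a^2$ times the expected number of points.

Since $\omega$ is nondecreasing and $\eta$ is nonincreasing,
$$\eta(v)\le\eta(w)\max\{1,w/v\}\quad\text{for all } v,w>0. \tag{A.1}$$
For $N\ge q$ and $K=\lceil N/q\rceil$, this gives $A_q\le A_N\le K^3A_q$ and $B_q\le B_N\le K^6B_q$. It also gives $\eta(\sqrt t/q)\ge\eta(1/q)/\sqrt t$. Therefore
$$\rho_q\le\rho_N\le\lceil N/q\rceil^3\rho_q,\qquad \eta(1/q)\sqrt{\log q}\le\rho_q. \tag{A.2}$$

**Random labels.** Fix $(F,G)\in\mathcal F(\omega)$ and let $M=(F+G)/2$. Draw $N$ independent fair signs. For each, draw $Y$ from $F$ if the sign is positive and from $G$ otherwise. Then $U=M(Y)$ is uniform, and the conditional mean $b(U)$ of the sign satisfies
$$|b|\le1,\qquad\int_0^1b=0,\qquad\Big|\int_Ib\Big|\le\frac{\omega(|I|)}2\quad\text{for all intervals } I\subseteq[0,1]. \tag{A.3}$$
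Conversely, if $b$ satisfies (A.3), the laws with densities $1\pm b$ form a pair in $\mathcal F(\omega)$.

Let $\sigma_1,\dots,\sigma_N$ be the signs sorted by $U$. Their density with respect to the uniform law on $\{-1,1\}^N$ is
$$\ell_N(\sigma)=E\prod_{i=1}^N\big(1+\sigma_ib(U_{(i)})\big)=\sum_{V\subseteq\{1,\dots,N\}}a_V\prod_{i\in V}\sigma_i,\qquad a_V:=E\prod_{i\in V}b(U_{(i)}).$$
Norms of functions of $\sigma$ refer to this uniform law.

Let $D(q_+,q_-)$ be the analogue of $D_q$ for sample sizes $q_+$ and $q_-$. It is nondecreasing in each argument, since observations can be discarded. It also equals the distance of the sorted signs from a uniform arrangement, because given those signs all compatible rank vectors are equally likely.

The number $N_+$ of positive signs is $\mathrm{Bin}(N,1/2)$ whatever $b$ is. Hence $\frac12\|\ell_N-1\|_1=E[D(N_+,N-N_+)]$. When $N=4q$, both counts are at least $q$ with probability at least $1/2$. It follows that
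$$D_q\le\|\ell_{4q}-1\|_1,\qquad \|\ell_N-1\|_1\le2D_q\quad\text{for } N\le q. \tag{A.4}$$

### A.1 Proof of Theorem 1

If $\rho_{4q}\le1/12$, then (A.4) and Lemma 2 give $D_q\le16\rho_{4q}$. The same bound is trivial otherwise. The upper bound now follows from (A.2).

For the lower bound, choose $s\in(0,1]$ with $\rho_q(s\omega)=\min\{\rho_q(\omega),1/12\}$. Apply Lemma 3 to $s\omega$ and use $\mathcal F(s\omega)\subseteq\mathcal F(\omega)$. ■

### A.2 Proof of Theorem 2

Let $\omega_\epsilon(w)=\epsilon w^{1-\gamma}$. Then $\rho_q(\omega_{q/n})\asymp r_\gamma(n,q)$. Multiplying a modulus by $s$ multiplies $\rho_q$ by a factor between $s$ and $s^2$.

**Part (a).** Let $R_-$ and $R_+$ be the distances from zero to the $(q+1)$th nearest observation on each side, with value $\infty$ if there is none. Put $R=\max\{R_-,R_+\}$.

Apply Kaufmann and Reiss (1992, Theorem 1) on each side, conditionally on the signs of the $X_i$. Given finite $(R_-,R_+)$, the two blocks of pairs $(X,Y)$ are independent i.i.d. samples. Their laws are $Q$ conditioned on $X\in(-R_-,0)$ and on $X\in(0,R_+)$. Call the two outcome laws $F$ and $G$.

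By Assumption 1, $g_0\min\{R_\pm,1\}$ is stochastically at most the $(q+1)$th smallest of $n$ uniforms, whose second moment is at most $6(q/n)^2$. Thus
$$E[\min\{R,1\}^2]\le C(q/n)^2,\qquad \Pr(R>1)\le C(q/n)^2. \tag{A.5}$$

Suppose $R\le1$. Both $F(I)$ and $G(I)$ are averages of $P_x(I)$ over $|x|\le R$. Hence $F(I)^\gamma$ and $G(I)^\gamma$ lie within $LR$ of $P_0(I)^\gamma$. The mean value theorem gives
$$|F(I)-G(I)|\le\frac{2LR}{\gamma}\max\{F(I),G(I)\}^{1-\gamma},$$
so $(F,G)\in\mathcal F(\omega_{4LR/\gamma})$. By Theorem 1 and convexity of total variation,
$$\Delta_n(Q)\le Cr_\gamma(n,q)\,E\big[nR/q+(nR/q)^2;\,R\le1\big]+\Pr(R>1).$$
The claim follows from (A.5) and $r_\gamma(n,q)\ge q/n$.

**Part (b).** Put $\bar r=2q/n$. Let $\epsilon$ be the largest number in $(0,L\bar r]$ for which $\rho:=\rho_q(\omega_\epsilon)\le1/12$. Then $\rho\ge c\min\{1,r_\gamma(n,q)\}\ge c/n$. Take $b$ from Lemma 3 and the law $Q_b$ from Lemma 4.

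Since $|s^\gamma-1|\le|s-1|$ for $s\ge0$, every interval $I\subseteq[0,1]$ of positive length satisfies
$$|P_x(I)^\gamma-P_0(I)^\gamma|\le|I|^{\gamma-1}\frac{2|x|}{\bar r}\Big|\int_Ib\Big|\le\frac{\epsilon|x|}{\bar r}\le L|x|.$$
So $Q_b\in\mathbf Q_\gamma$. Lemmas 3 and 4 and (A.2) give
$$\Delta_n(Q_b)\ge c\rho-C\rho/\sqrt{\log q}-2e^{-n/8}. \tag{A.6}$$
This is at least $c\rho/2$ once $q_0$ is large.

**Part (c).** Under Assumption 3, $p(x):=P_x(I)$ satisfies $|p(x)-p(0)-p'(0)x|\le Lx^2$. Evaluating at $x=\pm\sqrt{p(0)}$ and using $p\ge0$ gives $|p'(0)|\le(1+L)\sqrt{p(0)}$. The same bound holds if $p(0)=0$, because zero is then an interior minimum. Hence
$$|p(x)-p(0)|\le(1+L)\sqrt{p(0)}\,|x|+Lx^2.$$
Treating $|x|\le\sqrt{p(0)}$ and $|x|>\sqrt{p(0)}$ separately yields $|\sqrt{p(x)}-\sqrt{p(0)}|\le(1+2L)|x|$. Part (a) with $\gamma=1/2$ gives the upper bound.

For necessity, take a subsequence along which $r_{1/2}(n,q)$ is bounded away from zero, so that $q\to\infty$. Fix a small $c_1>0$. We can choose $\epsilon\le c_1\bar r$ so that, with $\gamma=1/2$, $\rho_q(\omega_\epsilon)$ equals a constant $\rho\in(0,1/12]$.

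Here $A_q\le2\sqrt{B_q/\log q}\to0$, so eventually $B_q>A_q$. Lemma 3 then gives $b(y)=\sum_\nu b_\nu\cos(2\pi\nu y)$, where $\nu\le q$ ranges over distinct powers of two and $|b_\nu|\le\epsilon\sqrt\nu/2$.

Let $\varphi$ be smooth, with $\varphi(x)=x$ on $[-1,1]$ and $\varphi=0$ outside $[-2,2]$. Put $\kappa_\nu=\epsilon\sqrt\nu/(c_1\bar r)\le\sqrt\nu$. Define $Q$ by taking $X$ uniform on $[-1,1]$ and giving $Y$ the conditional density
$$1+\sum_\nu\frac{2b_\nu}{\bar r\kappa_\nu}\,\varphi(\kappa_\nu x)\cos(2\pi\nu y),\qquad y\in[0,1].$$
Each coefficient $2b_\nu/(\bar r\kappa_\nu)$ is at most $c_1$ in absolute value. The sum $\sum_\nu|\varphi(\kappa_\nu x)|$ is bounded by a geometric series, so this is a density when $c_1$ is small. At most three of the values $\varphi''(\kappa_\nu x)$ are nonzero, so
$$|\partial_x^2F(y\mid x)|\le c_1\sum_\nu\frac{\kappa_\nu^2|\varphi''(\kappa_\nu x)|}{2\pi\nu}\le Cc_1.$$
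Thus $Q\in\mathbf Q^{(2)}$ for small $c_1$.

By (A.2), $\epsilon\sqrt q\to0$, so eventually $2\bar r\kappa_\nu\le1$ for every $\nu$. Then $Q$ and $Q_b$ have the same conditional laws on $|x|\le2\bar r$. Since $\Pr(R>2\bar r)\to0$, (A.6) shows that $\Delta_n(Q)$ stays bounded away from zero. ■

### A.3 Proof of Proposition 1

Let $b(y)=a\cos(2\pi qy)$ with $a=\min\{Lq^2/n,q^{-1/8}\}$. Then $a\to0$ and $\sqrt q\,a^2\to\infty$. Because $|\int_Ib|\le a/(\pi q)$, the law $Q_b$ of Lemma 4 lies in $\mathbf Q_1$ for large $n$. By that lemma, we may replace $S_n$ by two independent samples with densities $1\mp b$.

The statistic $T=\sum_l\sigma_l\sigma_{l+1}$ equals $2q+1$ minus twice the number of runs. Passing to $2q$ random labels changes $O_P(\sqrt q)$ observations, and hence changes $T$ by $O_P(\sqrt q)$. Lemma 5 gives
$$T=4q^2\int_0^\infty\frac{a^2}2\cos(2\pi qv)e^{-2qv}\,dv+O_P(\sqrt q)=\frac{qa^2}{1+\pi^2}+O_P(\sqrt q).$$
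So $T/\sqrt q\to\infty$ in probability. The same calculation with $a=0$ shows that the critical value is $O(\sqrt q)$. ■

### A.4 Proof of Theorem 3

**Upper bound.** Condition on $(R_-,R_+)$ with $R\le1$. Draw $N=4q$ pairs $(X,Y)$ from the equal mixture of the two block laws. Let $\mu$ and $M$ be the marginals of $X$ and $Y$. For $|x|\le R$ and every interval $I$, we have $|P_x(I)-M(I)|\le\delta:=2LR$.

Let $X_{[1]},\dots,X_{[N]}$ be the covariates sorted by $U=M(Y)$. Condition on the first $l$ sorted pairs. Put $u=U_{(l)}$, with $U_{(0)}=0$, and put $j=N-l$. The conditional $\mu$-density of $X_{[l+1]}$ is
$$p(x)=\int k(M(y))\,P_x(dy),\qquad k(v)=\frac{j(1-v)^{j-1}}{(1-u)^j}1\{v>u\}.$$
The function $k\circ M$ has $M$-integral one, and its upper level sets are intervals. Hence $|p(x)-1|\le\delta\sup k=\delta j/(1-u)$.

Beta moments give $E[(j/(1-U_{(l)}))^2]\le2N^2$ for $j\ge2$, and $E[1/(1-U_{(N-1)})]=N$. By the chain rule and convexity, the Kullback–Leibler divergence of the first $N-1$ sorted covariates from $\mu^{N-1}$ is at most $2N^3\delta^2$. The last covariate adds at most $N\delta$ in total variation. By Pinsker's inequality, the whole sequence is within $2N^{3/2}\delta$ of $\mu^N$.

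With the same probability under both laws, and at least $1/2$, the sequence has at least $q$ entries of each sign. On that event, select $q$ of each sign at random, list them by distance, and record their relative positions. The result has the conditional law of $\operatorname{rk}(S_n^\circ)$. Under $\mu^N$ it has law $\Pi$. The conditional distance is therefore at most $Cq^{3/2}R$, and (A.5) completes the bound.

**Lower bound.** Let $X$ be uniform on $[-1,1]$, $\bar r=2q/n$, and $\nu=\max\{q,\lceil2/(L\bar r)\rceil\}$. Give $Y$ the conditional density $1+\cos(2\pi\nu y-2\pi x/\bar r)$ on $[0,1]$. Then $|\partial_xP_x(I)|\le2/(\bar r\nu)\le L$, so this law lies in $\mathbf Q_1$.

Given $0<X<\bar r$, the outcome is uniform, and the mark $\xi=e^{2\pi\mathrm iX/\bar r}$ has conditional mean $\frac12e^{2\pi\mathrm i\nu Y}$. The right block can be coupled with $q$ i.i.d. draws from this window so that they differ in $O_P(\sqrt q)$ points. Sorting the right block by $Y$, Lemma 5 gives
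$$\sum_l\bar\xi_l\xi_{l+1}=\frac{q^2}{4(q-2\pi\mathrm i\nu)}+O_P(\sqrt q).$$
The leading term has modulus at least $cq^2/\nu$, and $q^{3/2}/\nu\to\infty$.

Now replace each $X/\bar r$ by its distance rank divided by $q$. The largest change is $O_P(q^{-1/2})$, so the sum changes by $O_P(\sqrt q)$. The new statistic is a function of $\operatorname{rk}(S_n^\circ)$, and its modulus divided by $\sqrt q$ tends to infinity in probability.

If instead $Y$ is independent of $X$, the ranks have law $\Pi$, and the same argument shows that the statistic is $O_P(\sqrt q)$. Hence $\Delta_n^\circ\to1$. ■

## Appendix B Auxiliary results

**Lemma 1.** *Let $b$ satisfy (A.3). For $i\in V$, let $m_i$ be the distance from $i$ to the nearest other point of $V\cup\{0,N+1\}$. Then*
$$|a_V|\le\prod_{i\in V}2\eta(\sqrt{m_i}/N).$$

*Proof.* Put $U_{(0)}=0$ and $U_{(N+1)}=1$. Cover $V$ by windows of indices of two kinds.

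* The points with $m_i=1$ form maximal strings $i,\dots,i+j-1$ of consecutive indices. Such a string has the window from $i-1$ to $i+j$.
* A point with $m_i\ge2$ has the window from $i-h$ to $i+h$, where $h=\lfloor m_i/2\rfloor$.

A window extends at most halfway to any point of $V$ outside it, so distinct windows share at most an endpoint. Condition on the order statistics at all endpoints. Those inside different windows are then independent. Those inside one window form a sorted uniform sample on the interval $I$ between its endpoints.

For a string, the conditional mean of $\prod b(U_{(i)})$ is $(|I|^{-1}\int_Ib)^j$. Its absolute value is at most $(\eta(|I|)/2)^j$.

For a window of the second kind, $U_{(i)}$ is the median of $2h-1$ uniforms on $I$. Its density $p$ is unimodal, with maximum
$$p^*=\frac{2\,\Gamma(h+1/2)}{\sqrt\pi\,\Gamma(h)|I|}\le\frac{2\sqrt h}{\sqrt\pi|I|}\le\frac{\sqrt{m_i}}{|I|}.$$
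Therefore
$$\Big|\int bp\Big|\overset{(1)}{\le}\frac12\int_0^{p^*}\omega(|\{p>s\}|)\,ds\overset{(2)}{\le}\frac12\eta(1/p^*)\le\frac12\eta\big(|I|/\sqrt{m_i}\big),$$
where (1) applies (A.3) to the intervals $\{p>s\}$ and (2) is Jensen's inequality.

Index the windows by $k$. Let window $k$ contain $j_k$ points of $V$, with common value $\mu_k$ of $m_i$, and let it span $s_k$ spacings. By (A.1),
$$|a_V|\le\prod_{i\in V}\frac{\eta(\sqrt{m_i}/N)}2\cdot E\prod_k\bigg(1+\Big(\frac{\mu_k}{N|I_k|}\Big)^{j_k}\bigg).$$
The spacings are Dirichlet distributed and $s_k>j_k$. For any subfamily of windows,
$$E\prod_k|I_k|^{-j_k}=\frac{N!}{(N-\sum_kj_k)!}\prod_k\frac{(s_k-j_k-1)!}{(s_k-1)!}.$$
The first factor is at most $N^{\sum_kj_k}$. After multiplication by $\prod_k(\mu_k/N)^{j_k}$, a string thus contributes at most $1/j_k!\le1$. Any other window contributes at most $m_i/(2h-1)\le3$. Expanding the product shows that its expectation is at most $4^{|V|}$. ■

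**Lemma 2.** *Let $b$ satisfy (A.3), and put $W_d=\sum_{|V|=d}a_V^2$. Then $W_1\le8A_N$ and $W_d\le(d+1)(32B_N)^{d/2}$. If $\rho_N\le1/12$, then $\|\ell_N-1\|_2\le16\rho_N$.*

*Proof.* Let $\theta_t=4\eta(\sqrt t/N)^2$ for $1\le t\le N$. Lemma 1 gives $W_1\le2\sum_t\theta_t=8A_N$.

Let $\Theta$ be the $N\times N$ matrix with entries $\theta_{t\wedge t'}$. Its operator norm is at most its Frobenius norm, which is at most $\kappa:=\sqrt{2N}\|\theta\|_2=\sqrt{32B_N}$.

A set $V$ of size $d$ divides $\{0,\dots,N+1\}$ into gaps $t_0,\dots,t_d$ with sum $N+1$. Lemma 1 gives $a_V^2\le\prod_{l=1}^d\theta_{t_{l-1}\wedge t_l}$. Suppose that $t_l$ is a largest gap. It is determined by the other gaps, and the product splits into a part to its left and a part to its right. For $l\ge1$, summing the left part gives at most
$$\sum_{t_0,\dots,t_{l-1}}\theta_{t_0\wedge t_1}\cdots\theta_{t_{l-2}\wedge t_{l-1}}\theta_{t_{l-1}}=\mathbf 1^\top\Theta^{l-1}\theta\le\sqrt N\,\kappa^{l-1}\|\theta\|_2\le\kappa^l.$$
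Likewise, the right part sums to at most $\kappa^{d-l}$. Adding over $l=0,\dots,d$ gives $W_d\le(d+1)\kappa^d$.

If $\rho_N\le1/12$, then $\kappa\le1/2$. Parseval's identity gives $\|\ell_N-1\|_2^2=\sum_{d\ge1}W_d\le8A_N+8\kappa^2\le256\rho_N^2$. ■

**Lemma 3.** *There are absolute constants $c,q_0>0$ with the following property. If $q\ge q_0$ and $\rho:=\rho_q(\omega)\le1/12$, there is $b$ satisfying (A.3), with $\|b\|_\infty\le\eta(1/q)$, such that the densities $1\pm b$ have $D_q\ge c\rho$.*

*If $B_q>A_q$, one can take $b(y)=\sum_\nu b_\nu\cos(2\pi\nu y)$, where $\nu\le q$ ranges over distinct powers of two and $|b_\nu|\le\frac18\eta(1/(4\pi\nu))$.*

*Proof.* **Step 1: Poisson sampling.** Let $\Lambda=2\pi4^J$, where $J$ is the largest integer with $\Lambda\le q/2$. Use random labels with $N\sim\mathrm{Poisson}(\Lambda)$. The points $\Lambda U_i$ form a unit-rate Poisson process on $[0,\Lambda]$. Put
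$$\beta(v)=b(v/\Lambda),\qquad \Omega(v)=\Lambda\omega(v/\Lambda),\qquad \bar\eta(v)=\Omega(v)/v.$$
The last condition in (A.3) becomes $|\int_I\beta|\le\Omega(|I|)/2$.

Since $q/8<\Lambda\le q/2$, we have $\bar\eta(v)\le\eta(v/q)\le8\bar\eta(v)$. By monotonicity, truncating the sums in $A_q$ and $B_q$ at $4^J\asymp q$ loses only a constant factor. Grouping terms gives
$$A_q\le C\sum_{j=1}^{2^J}j\,\bar\eta(j)^2,\qquad B_q\le Cq\sum_{j=0}^J4^j\bar\eta(2^j)^4. \tag{B.1}$$

We will construct $\beta$, a number $\tau>0$, and statistics $T_N$ that are homogeneous multilinear polynomials of degree one or two in $\sigma$. They will satisfy
$$\|T_N\|_2^2\le\tau^2(1+N/q),\qquad E[T_N]\ge c\rho\tau, \tag{B.2}$$
where the expectation is over both $N$ and the labels.

**Step 2: the case $A_q\ge B_q$.** For $1\le j\le2^J$, let $\beta_j$ equal $\bar\eta(j)/4$ on the first half of $[j(j-1),j(j+1))$, its negative on the second half, and zero elsewhere. These intervals are disjoint and lie in $[0,\Lambda]$. Let $\beta=\sum_j\pm\beta_j$.

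For any interval $I$, at most two of the integrals $\int_I\beta_j$ are nonzero. Each is at most $\bar\eta(j)\min\{|I|,j\}/4\le\Omega(|I|)/4$ in absolute value. Also $\|\beta\|_\infty\le\eta(1/q)\le\rho$. So (A.3) holds for all choices of signs.

Put $\alpha_l=E[\sigma_l1\{l\le N\}]$. By the Mecke formula, for $|z|\le1$ and $\zeta=1-z$,
$$\sum_{l\ge1}\alpha_lz^{l-1}=\int_0^\Lambda\beta(v)e^{-\zeta v}dv=\sum_j\pm\frac{\bar\eta(j)}4\,e^{-\zeta j(j-1)}\frac{(1-e^{-\zeta j})^2}{\zeta}.$$
Take $z=e^{\mathrm i\vartheta}$ with $1/(2j)\le\vartheta\le1/j$. Then $\operatorname{Re}\zeta\le1/(2j^2)$, $\ 1/4\le|\zeta j|\le1$, and $|1-e^{-\zeta j}|\ge|\zeta j|/4$. On this arc, the $j$th term therefore has modulus at least $cj\bar\eta(j)$.

Apply Parseval's identity and average over the signs. For some choice of signs,
$$\tau^2:=\sum_l\alpha_l^2\ge c\sum_jj\,\bar\eta(j)^2\ge c\rho^2,$$
where the last step uses (B.1). The statistic $T_N=\sum_{l\le N}\alpha_l\sigma_l$ has mean $\tau^2$ and $\|T_N\|_2\le\tau$. This proves (B.2).

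**Step 3: the case $B_q>A_q$.** Interpolate $\Omega$ linearly between $0,1,2,4,\dots,2^J$, and keep it constant afterwards. The result is concave, nondecreasing, and at most $\Omega$. It therefore equals $\sum_{j=0}^Jh_j\min\{v,2^j\}$ for some $h_j\ge0$. Evaluating at $v=2^k$ gives
$$2^{k/2}\bar\eta(2^k)=\sum_j2^{-|j-k|/2}\,2^{j/2}h_j.$$
In particular, $h_j\le\bar\eta(2^j)$ and $\sum_jh_j=\bar\eta(1)$. By Young's convolution inequality in $\ell^4$ and (B.1),
$$\rho^2\le Cq\Sigma,\qquad\Sigma:=\sum_j4^jh_j^4. \tag{B.3}$$

Let $\lambda_j=2^{-j-1}$ and $\beta(v)=\frac18\sum_j\pm h_j\cos(\lambda_jv)$. The $j$th cosine completes $\nu=2^{2J-j-1}$ periods on $[0,\Lambda]$, and $2^j/\Lambda=1/(4\pi\nu)$. Moreover, $|\int_I\cos(\lambda_jv)dv|\le4\min\{|I|,2^j\}$. So $b$ satisfies (A.3), has the stated form, and obeys $\|b\|_\infty\le\eta(1/q)$.

With $z_j=1-\lambda_j^2+\mathrm i\lambda_j$, define
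$$T_N=\sum_{l<l'\le N}\sigma_l\sigma_{l'}\sum_jh_j^2\operatorname{Re}\big(z_j^{\,l'-l-1}\big).$$
Since $|z_j|^2\le1-3\lambda_j^2/4$,
$$\|T_N\|_2^2\le N\sum_{j,k}\frac{h_j^2h_k^2}{1-|z_j||z_k|}\le CN\sum_{j,k}2^{-|j-k|}(2^jh_j^2)(2^kh_k^2)\le CN\Sigma.$$

The quadratic form $\mathcal K_j(f)=\iint_{[0,\Lambda]^2} f(v)f(v')e^{-\lambda_j^2|v-v'|}dv\,dv'$ is nonnegative. The Mecke formula gives
$$
\begin{aligned}
E[T_N]&=\frac12\sum_jh_j^2\iint\beta(v)\beta(v')e^{-\lambda_j^2|v-v'|}\cos(\lambda_j(v-v'))\,dv\,dv'\\
&=\frac12\sum_jh_j^2\big\{\mathcal K_j(\beta\cos\lambda_j\cdot)+\mathcal K_j(\beta\sin\lambda_j\cdot)\big\}.
\end{aligned}
$$
Average over the signs and discard nonnegative terms. For some choice of signs, $E[T_N]\ge c\sum_jh_j^4\mathcal K_j(\cos^2\lambda_j\cdot)$.

Divide $[0,\Lambda]$ into $4^{J-j}$ intervals of length $2\pi4^j$. On each, $\cos^2(\lambda_jv)$ integrates to $\pi4^j$ and the kernel is at least $e^{-\pi/2}$. Thus $\mathcal K_j(\cos^2\lambda_j\cdot)\ge cq4^j$, and $E[T_N]\ge cq\Sigma$. With (B.3), this proves (B.2) for $\tau^2=Cq\Sigma$.

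**Step 4: from the mean to total variation.** We have $E[T_N\mid N]=\langle\ell_N-1,T_N\rangle$. For $N\le q$,
$$|E[T_N\mid N]|\overset{(1)}{\le}\|\ell_N-1\|_1^{1/2}\,\|\ell_N-1\|_2^{1/2}\,\|T_N\|_4\overset{(2)}{\le}C\tau\sqrt{D_q\rho},$$
where (1) is Hölder's inequality and (2) uses (A.2), (A.4), Lemma 2, and Bonami's inequality.

For $N>q$, the Cauchy–Schwarz inequality, Lemma 2, and (A.2) give
$$|E[T_N\mid N]|\le\|T_N\|_2\sqrt{W_1+W_2}\le C\lceil N/q\rceil^4\rho\tau.$$
Since $\Lambda\le q/2$, we have $E[\lceil N/q\rceil^4;N>q]\le Ce^{-cq}$. Combining these bounds with (B.2) yields $c\rho\le C\sqrt{D_q\rho}+Ce^{-cq}\rho$. Hence $D_q\ge c\rho$ for large $q$. ■

**Lemma 4.** *Let $q\le n/4$ and $\bar r=2q/n$. Let $\int_0^1b=0$ and $\|b\|_\infty\le1/8$. Let $\psi(x)$ be $2x/\bar r$ truncated at $\pm4$. Define $Q_b$ by taking $X$ uniform on $[-1,1]$ and giving $Y$ the conditional density $1+\psi(x)b(y)$ on $[0,1]$.*

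*Under $Q_b$, the vector $S_n$ is within $C\|b\|_\infty+2e^{-n/8}$, in total variation, of two independent samples of size $q$ with densities $1-b$ and $1+b$.*

*Proof.* Hoeffding's inequality gives $\Pr(R=\infty)\le2e^{-n/8}$. Given finite radii with $R_+=r$, the right block is i.i.d. with density $1+\bar\psi(r)b$, where $\bar\psi(r)=r^{-1}\int_0^r\psi$. We have $|\bar\psi(r)-1|\le|r/\bar r-1|$, and all densities are at least $1/2$.

By tensorization of the Hellinger distance, this block is within $C\sqrt q\,\|b\|_\infty|r/\bar r-1|$ of a sample with density $1+b$. When finite, $R_+/\bar r$ can be written as $nU_{(q+1)}/q$, for an order statistic of $n$ uniforms. Since $E|nU_{(q+1)}/q-1|\le C/\sqrt q$, averaging over $r$ gives $C\|b\|_\infty$. The left block is symmetric. ■

**Lemma 5.** *Let $(Y_i,\xi_i)$, $i\le k$, be i.i.d., with $Y_i$ uniform on $[0,1]$ and $\xi_i$ complex with $|\xi_i|\le1$. Extend $\beta(y)=E[\xi\mid Y=y]$ periodically. With the marks sorted by $Y$, and uniformly over such laws,*
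$$\sum_{l<k}\bar\xi_l\xi_{l+1}=k^2\int_0^1\!\!\int_0^\infty\overline{\beta(y)}\,\beta(y+v)\,e^{-kv}\,dv\,dy+O_P(\sqrt k).$$

*Proof.* Adding or deleting one point changes the sum by at most $3$. Replacing the sample size by a $\mathrm{Poisson}(k)$ variable therefore changes the sum by $O_P(\sqrt k)$. The Poincaré inequality bounds the variance of the new sum by $Ck$. The Mecke formula gives its mean as the stated integral restricted to $v\le1-y$. Removing that restriction changes the integral term by at most $1$. ■

## References

Bhattacharya, P. K. (1974): "Convergence of sample paths of normalized sums of induced order statistics," *Annals of Statistics*, 2, 1034–1039.

Bonami, A. (1970): "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Annales de l'Institut Fourier*, 20(2), 335–402.

Bugni, F. A., I. A. Canay, and D. Kim (2025): "Testing conditional stochastic dominance at target points," arXiv:2503.14747.

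Bugni, F. A., I. A. Canay, and D. Kim (2026): "On the rates of convergence of induced ordered statistics and their applications," arXiv:2603.07255. Revised in November 2026 as "Approximating an ideal experiment with induced order statistics."

Canay, I. A., and V. Kamat (2018): "Approximate permutation tests and induced order statistics in the regression discontinuity design," *Review of Economic Studies*, 85, 1577–1608.

David, H. A., and J. Galambos (1974): "The asymptotic theory of concomitants of order statistics," *Journal of Applied Probability*, 11, 762–770.

Diakonikolas, I., D. M. Kane, and V. Nikishkin (2015): "Optimal algorithms and lower bounds for testing closeness of structured distributions," *IEEE Symposium on Foundations of Computer Science*; arXiv:1508.05538.

Falk, M., J. Hüsler, and R.-D. Reiss (2010): *Laws of Small Numbers: Extremes and Rare Events*, Springer.

Glaeser, G. (1963): "Racine carrée d'une fonction différentiable," *Annales de l'Institut Fourier*, 13(2), 203–210.

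Hájek, J., Z. Šidák, and P. K. Sen (1999): *Theory of Rank Tests*, 2nd ed., Academic Press.

Hoeffding, W. (1951): "'Optimum' nonparametric tests," *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 83–92.

Kaufmann, E., and R.-D. Reiss (1992): "On conditional distributions of nearest neighbors," *Journal of Multivariate Analysis*, 42, 67–76.

Last, G., and M. Penrose (2017): *Lectures on the Poisson Process*, Cambridge University Press.

Wald, A., and J. Wolfowitz (1940): "On a test whether two samples are from the same population," *Annals of Mathematical Statistics*, 11, 147–162.
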